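# Deterministic Diffusion Sampling with $\tilde O(\sqrt d)$ Score Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic sampler turns one Gaussian vector into a sample by integrating the probability flow ODE. For general data, the known total variation (TV) guarantees for such samplers need at least linearly many score evaluations in the dimension $d$. The recent samplers with $\tilde O(\sqrt d)$ evaluations inject noise and use rejection sampling. We prove that an adaptive ODE solver with no injected noise reaches TV error $\epsilon+\tilde O(d^{1/4}\epsilon_{\rm score}+\epsilon_{\rm Jac})$, where $\epsilon_{\rm score}$ and $\epsilon_{\rm Jac}$ are the $L^2$ errors of the score and its Jacobian. When the second term is at most $\epsilon$, the solver uses $\sqrt d\,\mathrm{polylog}(d/\epsilon)$ evaluations on average. The data need only a second moment, the score estimate need not be Lipschitz, and $d$ can be replaced by an intrinsic dimension. With uniform steps, the same solver needs only accurate scores and divergences, and has complexity $\tilde O(L^2d/\epsilon)$ for an $L$-Lipschitz estimate.

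## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021b) generate data by reversing a noising process with a learned score. The reversal can be stochastic, or deterministic as in DDIM (Song et al., 2021a). In both cases the cost is the number of score evaluations.

Li, Di and Gu (2024) gave a unified TV analysis of deterministic samplers. For data in a ball of radius $R$ and an $L$-Lipschitz estimate, they obtained $\tilde O(LR^4d^2/\epsilon)$ steps for the variance preserving (VP) process and $\tilde O(LR^4d^4/\epsilon^5)$ steps for the variance exploding (VE) process. Later work brought the dependence on $d$ down to nearly linear.

For stochastic samplers, Chen et al. (2026b) and Wang and Zhang (2026) recently reached $\tilde O(\sqrt d)$. Their error bounds diverge as the injected noise tends to zero. This leaves the following question.

*Can a deterministic sampler reach small TV error on general data with about $\sqrt d$ score evaluations?*

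We show that it can. Our contributions are as follows.

- We give a deterministic sampler with expected cost $\tilde O(\sqrt{d_\star})$, polylogarithmic in $1/\epsilon$, where $d_\star\le d$ is an intrinsic dimension (Theorem 5.2). It covers VP and VE alike, without bounded support or Lipschitz assumptions.
- We decompose the error of one long integration step with an inexact score (Theorem 5.1). The score error is amplified by $d_\star^{1/4}$, as for the fastest stochastic samplers, and the Jacobian error only by logarithms. Both errors are measured under the forward marginals.
- Under the kind of assumptions made by Li, Di and Gu, we obtain complexity $\tilde O(L^2d/\epsilon)$ (Corollary 6.2).

| Work | Deterministic | Evaluations | Estimation term in TV |
|---|---|---|---|
| Li, Di and Gu (2024) | yes | $LR^4d^2/\epsilon$ | $\sqrt d\,\epsilon_{\rm score}+\epsilon_{\rm div}$ |
| Li et al. (2024) | yes | $d^2+d/\epsilon$ | $\sqrt d\,\epsilon_{\rm score}+d\,\epsilon_{\rm op}$ |
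| Liang et al. (2025) | yes | $d_\star/\epsilon$ | also involves second derivatives |
| Wei and Huang (2026) | yes | $d^{1+o(1)}\epsilon^{-1/K}$, $K$ fixed | $d^{3/2}\epsilon_{\rm score}+d\,\epsilon_{\rm op}$ |
| Chen et al. (2026b) | no | $\sqrt{d_\star}$ | $d_\star^{1/4}\epsilon_{\rm score}$ |
| **Theorem 5.2** | **yes** | $\sqrt{d_\star}$ | $d_\star^{1/4}\epsilon_{\rm score}+\epsilon_{\rm Jac}$ |

The table omits logarithms, and the papers differ somewhat in how they average errors and define $d_\star$. The Jacobian error is $\epsilon_{\rm op}$ in operator norm and $\epsilon_{\rm Jac}$ in Frobenius norm. Under the same averaging, $\epsilon_{\rm Jac}\le\sqrt d\,\epsilon_{\rm op}$.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\phi$ for the standard Gaussian density. On $\mathbb C^d$, the product $x\cdot y$ is bilinear. The letters $c,C$ denote universal constants, and $a\lesssim b$ means $a\le Cb$. With the logarithmic parameter $\ell$ of Section 4, $a\lessapprox b$ means $a\le\ell^Cb$. A quantity is *negligible*, written $\zeta$, if it is at most $e^{-c\ell}$.

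## 2 Related Work

**Stochastic Samplers.** Chen et al. (2023) proved polynomial bounds from $L^2$ score accuracy, and Benton et al. (2024) made them nearly linear in $d$. Chen et al. (2026a) obtained $d_\star\,\mathrm{polylog}(1/\epsilon)$. Xun and Price (2026) proved that $\tilde\Omega(\sqrt d)$ evaluations of an $L^2$-accurate score are necessary. Chen et al. (2026b) and Wang and Zhang (2026) matched this bound. These two papers are the closest to ours, and Appendix A lists the ideas we share with them.

**Deterministic Samplers.** Accuracy in $L^2$ alone does not control the TV error of the ODE (Li et al., 2024; Li, Di and Gu, 2024), so TV analyses also constrain derivatives of the estimate. Huang et al. (2024) treated Runge–Kutta methods with smooth estimates, and Liang et al. (2025) proved the rate $d_\star/\epsilon$ for DDIM. Collocation with Picard iteration (Lee et al., 2018) underlies the higher-order samplers of Li et al. (2025) and Wei and Huang (2026), who assume accuracy at the solver's own intermediate iterates. Gatmiry et al. (2026) used collocation to obtain high accuracy, at a cost polynomial in the support radius and under sub-exponential score errors.

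## 3 Problem Background

### 3.1 ODE-based Diffusion Models

Let $q_t$ be the law of $X_t=\alpha_tX_0+\sigma_tZ$, with $Z\sim N(0,I_d)$. The VP process has $\alpha_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. The VE process has $\alpha_t=1$ and $\sigma_t^2=t$. The target is the early-stopped law $q_\delta$, with $\delta\in(0,1)$.

Both processes take the same form in the time $u=\log(\alpha_t/\sigma_t)$. Put $Y=e^uX_0$, and let $p_u$ be the density of $Y+Z=X_t/\sigma_t$. Let $\pi_{u,x}$ be the law of $Y$ given $Y+Z=x$, with mean $D_u(x)$ and covariance $\Sigma_u(x)$. Then
$$D_u(x)=x+\nabla\log p_u(x),\qquad \nabla D_u=\Sigma_u\succeq0,\qquad \partial_up_u=-\nabla\cdot(p_uD_u).$$
The probability flow ODE is
$$dx/du=D_u(x).\tag{1}$$
Its drift is smooth with at most linear growth, so its flow consists of diffeomorphisms carrying $p_u$ to $p_{u'}$. Since $\Sigma_u\succeq0$, the flow is 1-Lipschitz backward in $u$.

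A score estimate $\hat s$ defines $\hat D_u(x)=x+\sigma_t\hat s(t,\sigma_tx)$. We write $U_u=\hat D_u-D_u$ for its error.

### 3.2 Difficulties in the Analysis of Long Deterministic Steps

Without noise, we must control the density of the output through Jacobian determinants. There are three obstacles.

1. A step must be injective on most of the space, although the estimate is not Lipschitz.
2. The solver evaluates $\hat D$ at points that depend on earlier errors, while accuracy is known only under $p_u$.
3. Adaptive step sizes make the sampling map discontinuous, so the images of its pieces can overlap.

## 4 Estimates for the Continuous-time Reverse Process

**Assumption 4.1 (Data).** $\mathbb E|X_0|^2\le M^2$ for some $M\ge1$.

Let $\mathcal N(\varrho)$ be the number of balls of radius $\varrho$ needed to cover the support of $X_0$. Following Chen et al. (2026a), let $d_\star\ge1$ be a known number with
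$$\min\Big\{d,\ \inf_{\varrho>0}\big(\log\mathcal N(\varrho)+\varrho^2/\delta\big)\Big\}\le d_\star\le d .$$
The choice $d_\star=d$ is always valid.

Fix $\epsilon\in(0,1/2]$ and an integer $\ell\ge C_0\log\frac{2dM}{\delta\epsilon}$, where $C_0$ is a large universal constant. Put
$$k=d_\star+\ell,\qquad u_-=\log\frac{\epsilon}{2M},\qquad u_+=\log\frac{\alpha_\delta}{\sigma_\delta},\qquad \mathcal U=[u_--1,u_++1].$$
Then $|\mathcal U|\le\ell$ and $e^{2u_+}\le1/\delta$. A negligible quantity stays negligible when multiplied by a fixed power of $d$, $k$ or $e^{\ell/C_0}$. Norms $\|f_u\|_{L^1}$ and $\|f_u\|_{L^2}$ are taken under $p_u$, using the Frobenius norm for matrices and tensors.

**Assumption 4.2 (Score Error).** The estimate is jointly measurable, and $\int_{\mathcal U}\|U_u\|_{L^2}^2\,du\le\epsilon_{\rm score}^2$.

**Assumption 4.3 (Jacobian Error).** The estimate is $C^1$ in $x$, and $\int_{\mathcal U}\|\nabla U_u\|_{L^2}^2\,du\le\epsilon_{\rm Jac}^2$.

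We also set $\epsilon_{\rm div}=\int_{\mathcal U}\|\nabla\cdot U_u\|_{L^1}du$. For VP, these three integrals are
$$\int\mathbb E|\hat s-\nabla\log q_t|^2dt,\qquad \int\sigma_t^2\,\mathbb E\|\nabla\hat s-\nabla^2\log q_t\|_F^2\,dt,\qquad \int\mathbb E|\nabla\cdot\hat s-\Delta\log q_t|\,dt.$$

In continuous time, the TV error is driven by $\mathcal S_u=\nabla\cdot U_u+U_u\cdot\nabla\log p_u$ (Huang et al., 2024; Li, Di and Gu, 2024). Bounding its two terms separately costs a factor $\sqrt d$. Part (a) of the next lemma avoids this loss, and part (b) replaces a Lipschitz assumption.

**Lemma 4.4.** Suppose $U_u$ is $C^1$ and $U_u,\nabla U_u\in L^2(p_u)$.

(a) $\|\mathcal S_u\|_{L^2}^2\le\|U_u\|_{L^2}^2+\|\nabla U_u\|_{L^2}^2$.

(b) There is a Borel function $H_u\ge\|\nabla U_u\|_F$ with $\|H_u\|_{L^2}\lesssim\|\nabla U_u\|_{L^2}$ such that
$$|U_u(x)-U_u(x')|\le\big(H_u(x)+H_u(x')\big)|x-x'|\quad\text{whenever }\mathrm{TV}(\pi_{u,x},\pi_{u,x'})\le\tfrac12.$$

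We next describe the local difficulty of (1). At a point $x$, put
$$m=x-D_u(x),\qquad W=Y-D_u(x),\qquad G=(x-Y)\cdot W+\operatorname{tr}\Sigma_u(x).$$
Both $W$ and $G$ have mean zero under $\pi_{u,x}$. Define
$$\Lambda_u=\big(k+\|\Sigma_u\|_F^2\big)^{1/2},\qquad \omega_u=\frac{\|\nabla\Sigma_u\|_F}{\Lambda_u}+\frac{(\mathbb E_{\pi_{u,x}}G^2)^{1/2}+\Lambda_u}{\sqrt{\Lambda_u}}.$$
The first quantity sets the step size. The second measures sensitivity to score errors.

**Lemma 4.5.** We have
$$\int_{\mathcal U}\|\Lambda_u\|_{L^2}^2\,du\lesssim k\ell,\qquad \int_{\mathcal U}\|\omega_u\|_{L^2}^2\,du\lesssim\sqrt k\,\ell^2.$$
Moreover, $\|\omega_u\|_{L^2}+\|\nabla\Sigma_u\|_{L^2}\lesssim k^{3/2}$ for every $u\in\mathcal U$.

Both lemmas are proved in Appendix B.

## 5 Analysis of the Discrete-time Reverse Process

### 5.1 Numerical Scheme

Consider an interval $[u,u+\eta]$, and put $h=e^\eta-1$ and $\lambda=1/(2\ell^2\eta)$. All our intervals have $\lambda\ge2\sqrt k$, so that
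$$\tfrac12\ell^{-2}\le h\lambda\le\ell^{-2}.\tag{2}$$
Write later times as $u+\log(1+\tau)$ with $\tau\in[0,h]$, and let $p^\tau$ be the marginal at that time. Then (1) becomes
$$dx/d\tau=V(\tau,x):=D_{u+\log(1+\tau)}(x)/(1+\tau).$$
Let $\Phi_\tau$ be its flow, and define $\hat V$ from $\hat D$ in the same way.

We interpolate a function of $\tau$ piecewise. On $[0,2^{-\ell}h]$ we use its value at $\tau_0=0$. On each interval $[2^{-i-1}h,2^{-i}h]$ with $0\le i<\ell$, we use its Chebyshev interpolant of degree $\ell$. This involves $O(\ell^2)$ nodes $\tau_j$. Let $\beta_j(\tau)$ be the weight of node $\tau_j$ in the integral of the interpolant over $[0,\tau]$.

From a starting point $\xi$, we take a DDIM step and refine it $\ell$ times:
$$x^0(\tau)=\xi+\tau\hat V(0,\xi),\qquad x^{n+1}(\tau)=\xi+\sum_j\beta_j(\tau)\,\hat V\big(\tau_j,x^n(\tau_j)\big).\tag{3}$$
The step returns $\Psi(\xi)=x^\ell(\tau_*)$ and costs $O(\ell^3)$ evaluations. We take $\tau_*=h$, except that a step crossing $u_+$ uses the $\tau_*$ corresponding to $u_+$.

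### 5.2 Step Size Selection

The sampler has a maximal step $\eta_0$ and a *seed*. The seed consists of independent variables $g_1,\dots,g_\ell\sim N(0,I_d)$, $\vartheta\sim\mathrm{Unif}[1,2]$ and $u_0\sim\mathrm{Unif}[u_--\eta_0,u_-]$. With $\mu=e^{-\ell}$, we estimate $\|\Sigma_u(x)\|_F$ by
$$\hat T_u(x)=\Big(\frac1{\ell\mu^2}\sum_{i=1}^\ell\big|\hat D_u(x+\mu g_i)-\hat D_u(x)\big|^2\Big)^{1/2}.$$

Draw $x\sim N(0,I_d)$. Process consecutive intervals of length $\eta_0$, starting at $u_0$. An interval $[u,u+\eta]$ is processed as follows.

- If $\lambda\ge\ell k$, or else if $\hat T_u(x)\le\vartheta\lambda/8$, *accept* it and replace $x$ by $\Psi(x)$.
- Otherwise *reject* it and process its two halves in order.

On reaching $u_+$, output $\sigma_\delta x$.

The seed is drawn once, is shared by all samples, and affects only the time grid. For a fixed seed, the output is a deterministic function of the initial point. We write $\hat q_{\rm seed}$ for its law. Our theorems bound the TV error of this conditional law, so they gain nothing from mixing over seeds.

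### 5.3 Main Results

For one step, put $u_j=u+\log(1+\tau_j)$ and
$$\mathsf a^2=\sum_j\|U_{u_j}\|_{L^2}^2,\quad \mathsf b^2=\sum_j\|\nabla U_{u_j}\|_{L^2}^2,\quad \mathsf s=\sum_j\|\mathcal S_{u_j}\|_{L^1},\quad \mathsf o^2=\sum_j\|\omega_{u_j}\|_{L^2}^2.$$

**Theorem 5.1 (One Step).** Let $[u,u+\eta]\subset\mathcal U$ and $\lambda\ge2\sqrt k$. Suppose the estimate is $C^1$ and $\mathsf a,\mathsf b<\infty$. There is a Borel set $S\subset\{\Lambda_u\le\lambda\}$ on which $\Psi$ is injective and $\det\nabla\Psi>0$, with the following properties.

(i) $p_u(\{\Lambda_u\le\lambda\}\setminus S)\lessapprox h\sqrt k\,\mathsf a^2+h^2\mathsf b^2+\zeta$.

(ii) $|\Psi-\Phi_{\tau_*}|\le1/(\ell\sqrt k)$ on $S$, and $\int_S|\Psi-\Phi_{\tau_*}|^2dp_u\lessapprox h^2\mathsf a^2+\zeta$.

(iii) The negative part of $\mathcal R=\log\big(p^{\tau_*}(\Psi)\det\nabla\Psi/p_u\big)$ satisfies
$$\int_S\mathcal R_-\,dp_u\lessapprox\underbrace{h\,\mathsf s}_{\text{continuous-time error}}+\underbrace{h\big(\mathsf o\,\mathsf a+\sqrt k\,\mathsf a^2\big)}_{\text{displacement error}}+\underbrace{h^2\mathsf b\big(\mathsf b+\|\min(\Lambda_u,\lambda)\|_{L^2}\big)}_{\text{determinant error}}+\zeta.$$

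Our main theorem assembles these steps.

**Theorem 5.2 (Adaptive Steps).** Let Assumptions 4.1–4.3 hold. For suitable universal constants $C_1,C_2$, put
$$N=C_1\ell^6\sqrt k,\qquad \mathcal E=\ell^{C_2}\big(k^{1/4}\epsilon_{\rm score}+\epsilon_{\rm Jac}\big).$$
Run the sampler with $\eta_0=1/(4\ell^2\sqrt k)$, and output $0$ if it would exceed $4N/\epsilon$ evaluations. Then
$$\mathbb E_{\rm seed}\,\mathrm{TV}(\hat q_{\rm seed},q_\delta)\le\epsilon+\mathcal E,\qquad \mathbb E[\text{number of evaluations}]\le N(3+4\mathcal E/\epsilon).$$

With short uniform steps, the Jacobian error only has to be finite.

**Theorem 5.3 (Uniform Steps).** Let Assumptions 4.1–4.3 hold. Run the sampler without a cap, with $e^{-\ell/C_0}\le\eta_0\le1/(2\ell^3k)$. It accepts every interval, makes $O(\ell^4/\eta_0)$ evaluations, and satisfies
$$\mathbb E_{\rm seed}\,\mathrm{TV}(\hat q_{\rm seed},q_\delta)\le\epsilon+\ell^C\Big[\epsilon_{\rm div}+\sqrt d\,\epsilon_{\rm score}+\eta_0\,\epsilon_{\rm Jac}\big(\sqrt k+\epsilon_{\rm Jac}\big)\Big].$$

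Theorem 5.1 is proved in Appendix C, and Theorems 5.2 and 5.3 in Appendix D.

## 6 Application to the VP and VE Processes

**Corollary 6.1.** Consider VP or VE in the setting of Theorem 5.2, with the smallest allowed $\ell$ and with $\mathcal E\le\epsilon$. With probability at least $0.9$, the seed defines a deterministic map with TV error $O(\epsilon)$ and average cost
$$O\Big(\sqrt{d_\star}\,\log^{13/2}\frac{2dM}{\delta\epsilon}\Big).$$

This follows by applying Markov's inequality to both bounds of Theorem 5.2. VE costs no more than VP, because its long time horizon has logarithmic length in $u$.

**Corollary 6.2.** Consider VP under Assumptions 4.1 and 4.2, with $\hat s(t,\cdot)$ of class $C^1$ and $L$-Lipschitz, $L\ge1$. Then $\tilde O(L^2d/\epsilon)$ evaluations give expected TV error $2\epsilon+\tilde O(\epsilon_{\rm div}+\sqrt d\,\epsilon_{\rm score})$.

Indeed, $\nabla U_u=I+\sigma_t^2\nabla\hat s-\Sigma_u$, so Lemma 4.5 gives $\epsilon_{\rm Jac}^2\lessapprox L^2d$. Apply Theorem 5.3 with $\eta_0=\epsilon/(L^2d\ell^{C'})$ for a large $C'$, and with $\ell$ a large multiple of $\log\frac{2dLM}{\delta\epsilon}$.

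**Remark 6.3.** The bound of Li, Di and Gu (2024) for the exponential integrator is of order $(LR^4(d^2+\delta^{-2})+L^2d+R^5/\delta)/\epsilon$. For our solver, only the term $L^2d/\epsilon$ remains. Our estimation errors are integrated over time, as in their continuous-time theorem, rather than summed over a prescribed grid.

## 7 Conclusion

When the score and its Jacobian are accurate, injected noise is not needed for sampling with $\tilde O(\sqrt d)$ evaluations. An adaptive solver for the probability flow ODE reaches this rate in TV, with polylogarithmic dependence on the accuracy.

**Limitations and Future Work.** Theorem 5.2 needs the whole Jacobian to be accurate, which asks more than an accurate divergence. Its cost bound is in expectation, and its step rule uses a seed and a known bound $d_\star$. The lower bound of Xun and Price (2026) has the same exponent but assumes only $L^2$ accuracy, so we do not claim optimality under Assumption 4.3. Finally, our results concern the solver (3) and give no new rate for plain DDIM.

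## Appendix A. Comparison with Chen et al. (2026b) and Wang and Zhang (2026)

Both papers choose steps of order $1/\|\Sigma\|_F$ by subdivision, estimate this norm with Gaussian probes, and predict the flow by polynomials. Both count steps with the covariance identity used by Benton et al. (2024). Chen et al. continue the flow analytically by Picard iteration. Wang and Zhang bound the densities of exact iterates, and they randomize time points and acceptance decisions. We claim no novelty for these ideas. In particular, Lemma C.5 is a version of their regularity results, and we prove it in the form we need.

Both papers then pass to TV through injected noise and a rejection step, which lets them assume only $L^2$ accuracy. Our contribution is the passage to TV without noise. It consists of injectivity and density bounds for the *inexact* iterates, the determinant estimate in Theorem 5.1, the bound on $\omega$, and the treatment of discontinuities in Appendix D.

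## Appendix B. Proof of Lemmas 4.4 and 4.5

We use the Gaussian divergence identity (Nualart, 2006, Section 1.3). For a $C^1$ field $f$ with $f,\nabla f\in L^2(\phi)$,
$$\mathbb E\big(Z\cdot f(Z)-\nabla\cdot f(Z)\big)^2=\mathbb E|f|^2+\mathbb E\operatorname{tr}\big((\nabla f)^2\big)\le\mathbb E|f|^2+\mathbb E\|\nabla f\|_F^2.\tag{4}$$

### B.1 Proof of Lemma 4.4

We have $\mathcal S_u(x)=\mathbb E[\nabla\cdot U_u-Z\cdot U_u\mid Y+Z=x]$. Part (a) follows from Jensen's inequality and (4), applied conditionally on $Y$.

For (b), we follow the semigroup method of Ambrosio et al. (2018). Drop the subscript $u$. Fix $y$, and let $P_t$ be the Ornstein–Uhlenbeck semigroup with invariant law $N(y,I)$. Define
$$A_y=\sup_{t>0}t^{-1/2}|U-P_tU|,\qquad B_y=\sup_{t>0}\big(P_t\|\nabla U\|_F^{3/2}\big)^{2/3}.$$
By Cauchy–Schwarz, $A_y^2\le\int_0^\infty|\partial_tP_tU|^2dt$ almost everywhere. By Hermite expansion, the right side has mean $\frac12\mathbb E\|\nabla U\|_F^2$ under $N(y,I)$. Stein's (1970) maximal theorem bounds $f\mapsto\sup_tP_t|f|$ on $L^{4/3}$, with one constant for all symmetric Markov semigroups. Hence $\mathbb EB_y^2\lesssim\mathbb E\|\nabla U\|_F^2$ as well.

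Take $t=|x-x'|^2$ and a point $x''$ on the segment $[x,x']$. The Gaussian kernels of $P_t$ at $x$ and $x''$ differ by a shift of at most one standard deviation. So their likelihood ratio has $L^3$ norm at most $e$. Since $\nabla P_tU=e^{-t}P_t\nabla U$, Hölder's inequality gives $\|\nabla P_tU(x'')\|_F\le eB_y(x)$. Therefore
$$|U(x)-U(x')|\le\big(A_y(x)+A_y(x')+eB_y(x)\big)|x-x'|.$$
Integrate in $y$ against $\min(\pi_x,\pi_{x'})$, which has mass at least $1/2$. This proves the inequality with
$$H(x)=\|\nabla U(x)\|_F+2\int\big(A_y(x)+eB_y(x)\big)\pi_x(dy).$$
The $L^2$ bound on $H$ follows from Jensen's inequality. ∎

### B.2 Exponential Moments

**Lemma B.1.** Let $Q=|W|^2+|G|$, evaluated at $x=Y+Z$. For $u\in\mathcal U$, we have $\mathbb Ee^{Q/72}\le e^{Cd_\star}$.

*Proof.* Let $Y'$ be a second posterior draw, independent of $Y$ given $x$. Put $Z'=x-Y'$ and
$$\Xi=|Y-Y'|^2+\big||Z|^2-|Z'|^2\big|.$$
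We have $W=\mathbb E[Y-Y'\mid x,Y]$ and $2Z\cdot(Y-Y')=|Z'|^2-|Z|^2-|Y-Y'|^2$. Thus $Q\le2\mathbb E[\Xi\mid x,Y]+\mathbb E[\Xi\mid x]$. By convexity, it suffices to prove $\mathbb Ee^{\Xi/24}\le e^{Cd_\star}$.

Since $\Xi\le3|Z|^2+3|Z'|^2$, we always have $\mathbb Ee^{\Xi/24}\le2^{d/2}$.

For the covering bound, put $\iota=\log(\phi(Z)/p_u(x))$ and define $\iota'$ from $Z'$. Then $\mathbb Ee^{-\iota}=1$. Partition the support of $Y$ into at most $\mathcal N(\varrho)$ cells of diameter at most $2\rho$, where $\rho=e^u\varrho$. If $Y$ lies in a cell of mass $P$ and mean $\bar y$, Jensen's inequality gives
$$e^\iota\le P^{-1}\exp\big(Z\cdot(Y-\bar y)+2\rho^2\big).$$
Hence $\mathbb Ee^\iota\le\mathcal N(\varrho)e^{4\rho^2}$.

Next put $A=|Y-Y'|^2/8-(\iota+\iota')/2$. The identity $\int\sqrt{\phi(x-y)\phi(x-y')}\,dx=e^{-|y-y'|^2/8}$ gives $\mathbb Ee^A=1$. Since $\Xi\le8A+6|\iota|+6|\iota'|$, Hölder's inequality gives $\mathbb Ee^{\Xi/20}\le1+\mathcal N(\varrho)e^{4\rho^2}$. Finally, $\rho^2\le e^2\varrho^2/\delta$. ∎

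Call $x$ *typical* if $\mathbb E_{\pi_x}e^{Q/72}\le e^{Cd_\star+\ell}$ and $|m|^2\le4(d+\ell)$. Atypical points have probability at most $2e^{-\ell}$, by Lemma B.1 and $\mathbb Ee^{|m|^2/4}\le2^{d/2}$. At a typical point,
$$\mathbb E_{\pi_x}e^{aQ}\le e^{Cak}\quad(0\le a\le\tfrac1{72}),\qquad \mathbb E_{\pi_x}Q^2\lesssim k^2,\qquad\Lambda\lesssim k.\tag{5}$$

### B.3 Proof of Lemma 4.5

The bound for fixed $u$ follows from Lemma B.1, because $\nabla\Sigma=\mathbb E_\pi W^{\otimes3}$.

Let $\mathcal L=\partial_u+(2D-x)\cdot\nabla+\Delta$. The continuity equation reads $\partial_u\log p=-\operatorname{tr}\Sigma-D\cdot(D-x)$. Differentiating it once in $x$ gives $\mathcal LD=D$, and differentiating again gives
$$\mathcal L\Sigma=2\Sigma-2\Sigma^2.$$
Integration by parts gives $\frac d{du}\mathbb Ef=\mathbb E\mathcal Lf$ for the functions $f$ below. It is justified because $\mathbb E|x|^2<\infty$ and the spatial derivatives of $\Sigma$ are, up to sign, posterior cumulants of $Z$, which have all moments.

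Take $f=\operatorname{tr}\Sigma$. Since $\mathbb E\operatorname{tr}\Sigma\lesssim k$, integration over $\mathcal U$ gives $\int\mathbb E\Lambda^2\lesssim k\ell$.

Next take $f=\Lambda\log\Lambda$. As a function of $\Sigma$, its Hessian is at least $\Lambda^{-1}$ times the identity. Therefore
$$\mathcal Lf\ge\|\nabla\Sigma\|_F^2/\Lambda-2(1+\log\Lambda)\Lambda^2.$$
We have $\log\Lambda\le3\log k+\Lambda/k^3$ and $\mathbb E\Lambda^3\lesssim k^3$. Integration gives $\int\mathbb E[\|\nabla\Sigma\|_F^2/\Lambda]\lesssim k\ell^2$.

Given $Y$, the field $Z\mapsto W$ has Jacobian $-\Sigma$. So (4) gives $\mathbb EG^2=\mathbb E\operatorname{tr}\Sigma+\mathbb E\|\Sigma\|_F^2\lesssim\mathbb E\Lambda^2$. Since $\Lambda\ge\sqrt k$,
$$\omega^2\lesssim k^{-1/2}\big(\|\nabla\Sigma\|_F^2/\Lambda+\mathbb E_\pi G^2+\Lambda^2\big),$$
and the bound on $\omega$ follows. ∎

## Appendix C. Proof of Theorem 5.1

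Fix $u$ and write $p=p_u$. Unless indicated otherwise, $\pi,D,\Sigma,\Lambda,\omega,m,W,G,Q$ refer to a typical starting point $\xi$. We write $\|\cdot\|_n$ for the norm of $L^n(\pi)$. We use (2), the bound $\lambda\ge\sqrt k$ and the largeness of $\ell$ throughout.

### C.1 Tame Changes of the Posterior

Take $z\in\mathbb C$ with $|z|\le1/2$, and write $x\in\mathbb C^d$ as $x=\xi+zD+v$. Expanding the Gaussian likelihood gives
$$V(z,x)=D+\mathbb E_\pi[wW],\qquad w=\frac{e^r}{\mathbb E_\pi e^r},\qquad r=zG-\tfrac12z^2|W|^2+(1+z)\,v\cdot W.\tag{6}$$
This extends $V$ holomorphically wherever $\mathbb E_\pi e^r\ne0$. The extension does not depend on $\xi$.

Call $(z,x)$ *$\theta$-tame* for $\xi$ if $r=r_0+r_1$, where
$$\|e^{r_0}\|_{4\ell}\le2,\qquad\|r_0\|_1\le\theta,\qquad|r_1|\le\theta(1+Q/k).$$
*Tame* means $\theta_0$-tame, for a small universal constant $\theta_0$. The point $(0,\xi)$ is $0$-tame. By (6), tameness is stable under small perturbations:

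**(P)** Changing $v$ by at most $\theta'/\sqrt k$ increases $\theta$ by at most $C\theta'$. If $|v|\le1$, the same holds for changing $z$ by at most $\theta'/k$.

**Lemma C.1.** Let $(z,x)$ be tame.

(a) We have $\|w\|_{2\ell}\le6$, $\|w-1\|_1\lesssim\sqrt{\theta_0}$, $|V-D|\lesssim\sqrt\Lambda$ and $\|\nabla V\|_F\lesssim\Lambda$.

(b) If $(z,x)$ is $\theta_0/2$-tame and $|\Delta|\le1/(\ell\sqrt k)$, then
$$\|\nabla V(z,x+\Delta)-\nabla V(z,x)\|_F\le\min\Big\{C\Lambda/\ell,\ \|\nabla^2V(z,x)\|_F|\Delta|+Ck\Lambda|\Delta|^2\Big\}.$$

(c) If $x$ is real and $z=\tau\in[0,k^{-1/2}]$, then $|\nabla_x(\nabla\cdot V-m\cdot V)|\lesssim\Lambda\omega$. Here $m$ is held fixed.

*Proof.* We first show that every complex function $f$ satisfies
$$\|\mathbb E_\pi[fWW^\top]\|_F\lesssim\Lambda\|f\|_\ell.\tag{7}$$
Normalize $\|f\|_\ell=1$ and put $f_1=f\mathbf 1_{|f|\le2}$. With primes denoting an independent copy,
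$$\|\mathbb E_\pi[f_1WW^\top]\|_F^2=\mathbb E\big[f_1\bar f_1'(W\cdot W')^2\big]\le4\|\Sigma\|_F^2.$$
The rest contributes at most $\|f-f_1\|_2\|Q\|_2\lesssim2^{-\ell/2}k\le1$. This proves (7).

(a) By (5), $\|e^{r_1}\|_{4\ell}\le e^{C\theta_0}$. Hence $\|e^r\|_{2\ell}\le3$, and also $\|r\|_1\lesssim\theta_0$. Since $|e^r-1|\le\min(|r|,2)(1+|e^r|)$, Cauchy–Schwarz gives $\|e^r-1\|_1\lesssim\sqrt{\theta_0}$. For small $\theta_0$, this yields $|\mathbb E_\pi e^r|\ge1/2$ and both bounds on $w$.

Put $\bar W=\mathbb E_\pi[wW]=V-D$. Cauchy–Schwarz in each direction gives $|\bar W|\lesssim\sqrt\Lambda$. Finally, apply (7) to $\nabla V=(1+z)(\mathbb E_\pi[wWW^\top]-\bar W\bar W^\top)$.

(b) By (P) and (a), $\nabla V(z,\cdot)$ is holomorphic and bounded by $C\Lambda$ on a complex ball of radius $c/\sqrt k$ around $x$. Apply Cauchy's estimates and Taylor's formula along $\Delta$.

(c) Since $G=m\cdot W-|W|^2+\operatorname{tr}\Sigma$, the function in question equals
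$$\mathbb E_\pi\big[w(\tau|W|^2-G)\big]-(1+\tau)|\bar W|^2$$
up to a constant. We have $\nabla_xw=(1+\tau)w(W-\bar W)$. Cauchy–Schwarz and (7) with $f=w^2$ give $|\mathbb E_\pi[\psi w(W-\bar W)]|\lesssim\sqrt\Lambda\|\psi\|_2$ for every $\psi$. So the gradient is at most $C\sqrt\Lambda(\tau k+\|G\|_2+\Lambda)\lesssim\Lambda\omega$. ∎

Let $\mathcal B_0$ be the set of typical points with $\Lambda\le\lambda$. Call $\xi,\xi'\in\mathcal B_0$ *neighbors* if
$$(\xi-\xi')\cdot(D(\xi)-D(\xi'))\le\theta_0.$$
The left side is the symmetrized KL divergence between their posteriors. Every point is its own neighbor.

**Lemma C.2.** Let $\xi,\xi'$ be neighbors, let $(z,x)$ be tame for $\xi$, and let $(z,x')$ be tame for $\xi'$. Then
$$|V(z,x)-V(z,x')|\lesssim\lambda|x-x'|.$$
If $z,x,x'$ are real, the posteriors at $(z,x)$ and $(z,x')$ are within TV distance $1/2$.

*Proof.* Use primes for objects attached to $\xi'$ and $x'$. Let $\nu=w\pi$ and $\nu'=w'\pi'$. Pinsker's inequality and Lemma C.1(a) give $\int|d\nu-d\nu'|\lesssim\sqrt{\theta_0}$. This proves the last claim.

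Project onto the direction of $D-D'$. By Chebyshev's inequality, each of $\pi,\pi'$ puts mass at least $3/4$ within $2\sqrt\lambda$ of its mean. As $\mathrm{TV}(\pi,\pi')<1/2$, we get $|D-D'|\le4\sqrt\lambda$. Hence $|V-V'|\lesssim\sqrt\lambda$. By (7), the measure $\bar\nu=|\nu|+|\nu'|$ has bounded mass and satisfies
$$\int|a\cdot W|^2d\bar\nu\lesssim\lambda|a|^2\qquad(a\in\mathbb C^d).\tag{8}$$

Now put $a=(1+z)(x'-x)$, so that $\nu'=\gamma e^{a\cdot W}\nu$ for a scalar $\gamma$. If $|a|\sqrt\lambda\ge c$, the claim follows from $|V-V'|\lesssim\sqrt\lambda$.

Otherwise, the sets $\{|a\cdot W|>1\}$ and $\{|\gamma e^{a\cdot W}-1|>1/2\}$ each have $|\nu|$-measure below $1/2$. Since $|\nu|$ has mass at least one, some point avoids both sets, and so $|\gamma|\le5$. As $\int(y-V)\,d\nu=0$,
$$V'-V=\int(y-V)\,\gamma\,(e^{a\cdot W}-1)\,d\nu .$$
Moreover, $|\gamma(e^{a\cdot W}-1)|\,|\nu|\le5|a\cdot W|\,\bar\nu$. Cauchy–Schwarz in each direction and (8) give $|V'-V|\lesssim\lambda|a|$. ∎

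### C.2 Injectivity Implies Tameness

The next lemma is a Gaussian change of variables in the spirit of Ramer (1974). It needs a Lipschitz bound only between neighbors, because the monotone field $D$ keeps all other pairs apart.

**Lemma C.3.** Let $S\subset\mathcal B_0$ be Borel, let $0<s\le\ell^{-1/4}/\lambda$, and let $f$ be a real $C^1$ field near $S$. Suppose that $|f|^2\le\ell^{-1/4}s$ and $\|\nabla f\|_F\le\ell^{-1/4}$ on $S$, and that $f$ is $\frac12$-Lipschitz between neighbors in $S$. Put
$$\Gamma_f=\nabla\cdot f-m\cdot f,\qquad K_f=\mathbb E_\pi\exp\big(sG+f\cdot W-s^2|W|^2\big).$$
Then $F=\mathrm{id}+sD+f$ is injective on $S$, and on $S$ we have
$$p^s(F)\det\nabla F/p\ge0.9\,e^{\Gamma_f}K_f,\qquad K_f\ge0.9.\tag{9}$$
Outside a subset of probability at most $2e^{-\ell}$, we also have $|\Gamma_f|\le\ell+1$ and $K_f\le e^{2\ell+2}$.

*Proof.* Suppose $F(\xi)=F(\xi')$. Then
$$|\xi-\xi'|^2+2s(\xi-\xi')\cdot(D-D')\le|f-f'|^2\le4\ell^{-1/4}s.$$
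Both terms on the left are nonnegative, so $\xi$ and $\xi'$ are neighbors. Hence $|\xi-\xi'|\le|f-f'|\le\frac12|\xi-\xi'|$, which forces $\xi=\xi'$.

With $Z=\xi-Y=m-W$, we have $p^s(F)/p=\mathbb E_\pi[\phi(Z-sW+f)/\phi(Z)]$. The logarithm of the integrand is at least
$$sZ\cdot W-m\cdot f+f\cdot W-s^2|W|^2-|f|^2.$$
We also use the inequality
$$\log\det(I+B)\ge\operatorname{tr}B-\|B\|_F^2\qquad(\|B\|_F\le\tfrac12),\tag{10}$$
which follows from the power series. Taking $B=s\Sigma+\nabla f$ proves the first bound in (9). Jensen's inequality gives $K_f\ge e^{-s^2\operatorname{tr}\Sigma}\ge0.9$.

By injectivity, $\int_Sp^s(F)\det\nabla F\le1$. Markov's inequality then gives $0.9e^{\Gamma_f}K_f\le e^\ell$ outside probability $e^{-\ell}$. The same holds for $-f$. Since $K_{\pm f}\ge0.9$, these two bounds control $|\Gamma_f|$, and then $K_f$. ∎

Apply the lemma with $f=0$ and $s=\ell^{-1/4}/\lambda$. Outside the exceptional set,
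$$\mathbb E_\pi(sG)_+\le s^2\operatorname{tr}\Sigma+\log(1+K_0)\le3\ell.$$
Since $G$ is centered, the set $\mathcal B=\{\xi\in\mathcal B_0:\|G\|_1\le6\ell^{5/4}\lambda\}$ omits only a negligible part of $\{\Lambda\le\lambda\}$.

Let $\mathcal Z$ be the closed sector $\{|z|\le2h,\ |\arg z|\le\pi/3\}$. We say that a field $v$, of class $C^1$ near $S\subset\mathcal B$, has *size $\rho$ on $S$* if

- $|v|\le\rho\sqrt\lambda$ and $\|\nabla v\|_F\le\rho\lambda$ on $S$, and
- $v$ is $\rho\lambda$-Lipschitz between neighbors in $S$.

**Lemma C.4.** Let $z\in\mathcal Z$, let $v$ have size $\ell^{1/4}|z|$ on $S$, and put $x(\xi)=\xi+zD+v$.

(a) Outside a negligible subset of $S$, the point $(z,x(\xi))$ is $\ell^{-1/2}$-tame.

(b) If $z$ and $v$ are real, then $x$ is injective on $S$. After removing a negligible subset, it pushes $p|_S$ to a measure at most $2p^z$.

(c) The map $x$ has $\|\nabla x\|_{\rm op}\le2$ and is 2-Lipschitz between neighbors. On any subset where $(z,x)$ is tame, the field $V(z,x(\xi))-D(\xi)$ has size $C$.

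*Proof.* Parts (a) and (b) are trivial for $z=0$. Otherwise, put $s=8\ell\operatorname{Re}z\ge4\ell|z|$ and $f=8\ell\operatorname{Re}((1+z)v)$. Then $s\lambda\lesssim\ell^{-1}$ and $|f|^2/s\lesssim\ell^{-1/2}$. The derivative and Lipschitz bounds for $f$ are $O(\ell^{-3/4})$. So Lemma C.3 applies.

Outside its exceptional set, Cauchy–Schwarz and (5) give
$$\mathbb E_\pi e^{4\ell\operatorname{Re}r}\le K_f^{1/2}\Big(\mathbb E_\pi e^{(s^2+4\ell|z|^2)Q}\Big)^{1/2}\le e^{\ell+2}.$$
Thus $\|e^r\|_{4\ell}\le2$. Also,
$$\|r\|_1\le|z|\,\|G\|_1+C|z|^2k+2|v|\sqrt\lambda\lesssim\ell^{-3/4}.$$
This proves (a), with $r_1=0$.

In the real case, $f=8\ell(1+z)v$, so $|\Gamma_v|\le1/4$ outside the same set. Apply Lemma C.3 again, now to $(z,v)$. It gives injectivity, and (9) gives $p^z(x)\det\nabla x\ge p/2$. This proves (b).

Lemma C.2 at $z=0$ shows that $D$ is $C\lambda$-Lipschitz between neighbors. This gives the first sentence of (c). The second follows from Lemmas C.1(a) and C.2 and the chain rule. ∎

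### C.3 The Flow in Complex Time

**Lemma C.5.** For all $\xi\in\mathcal B$ outside a negligible set, $\Phi_\tau(\xi)$ and $J_\tau=\nabla\Phi_\tau(\xi)$ extend continuously to $\mathcal Z$ and holomorphically to its interior. Every point $(z,\Phi_z)$ is $3\ell^{-1/2}$-tame, and $\|J_z-I\|_F\lesssim h\Lambda$.

*Proof.* Define the Picard iterates
$$v_0=0,\qquad v_{n+1}(z)=\int_0^z\big[V(z',\xi+z'D+v_n(z'))-D\big]dz'.$$
We prove by induction on $n\le\ell$ that, after negligible removals, $v_n(z)$ has size $\ell^{1/4}|z|$ and gives a $2\ell^{-1/2}$-tame point for every $z\in\mathcal Z$.

Suppose this holds for the earlier iterates. Their denominators in (6) do not vanish on the compact set $\mathcal Z$, so $v_n$ is smooth in $\xi$ near the surviving set. By Lemma C.4(c), $v_n(z)$ has size $C|z|$. By Lemma C.1(a) and (5), it is $C\sqrt k$-Lipschitz in $z$. These facts are trivial for $n=0$. Apply Lemma C.4(a) on a $1/(\ell k)$-net of $\mathcal Z$, which has $O(\ell^2k^2)$ points. Property (P) extends tameness to the whole sector and completes the induction.

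While the iterates are tame, Lemma C.2 with $\xi'=\xi$ gives $\sup|v_{n+1}-v_n|\le2^{-n}$. By (P) and a second induction, all later iterates stay within $2^{1-\ell}$ of $v_\ell$ and are $3\ell^{-1/2}$-tame. They converge uniformly to a solution, which equals the real flow for real $z$.

Finally, define $J_z$ by $\partial_zJ=\nabla V(z,\Phi_z)J$ and $J_0=I$. Lemma C.1(a) and Grönwall's inequality give the stated bound. ∎

### C.4 Proof of the Theorem

**Quadrature.** Chebyshev interpolation of degree $\ell$ has Lebesgue constant $\kappa\lesssim\log\ell$. Its error is $O(4^{-\ell})$ for functions that are holomorphic and bounded by one in the Bernstein ellipse of parameter $4$ (Trefethen, 2013, Theorems 15.2 and 8.2). For each dyadic piece, this ellipse lies in $\mathcal Z$. Hence, for $\tau\in[0,h]$,
$$\sum_j\beta_j(\tau)=\tau,\qquad\sum_j|\beta_j(\tau)|\le\kappa\tau,\qquad\Big|\sum_j\beta_j(\tau)f(\tau_j)-\int_0^\tau f\Big|\lesssim2^{-\ell}h\sup_{\mathcal Z}|f|.\tag{11}$$
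The last bound holds for holomorphic $f$, and extends to vector and matrix values by duality.

**Constructing the Set $S$.** Write $x_j^n=x^n(\tau_j)$, $V_j=V(\tau_j,\cdot)$ and $U_j=\hat V(\tau_j,\cdot)-V_j$. Start with the set from Lemma C.5. We shrink it so that every evaluation point $x_j^n$ is tame, has law at most $2p^{\tau_j}$ on the surviving set, and satisfies
$$|U_j(x_j^n)|^2\le\lambda/\sqrt k,\qquad H_{u_j}(x_j^n)\le\lambda.\tag{12}$$

We proceed in the order of evaluation, beginning with $\xi$ itself. Suppose these properties hold for the earlier points, and that their deviations $x_j^n-\xi-\tau_jD$ have size $\ell^{1/4}\tau_j$.

By Lemma C.4(c), each field $V_j(x_j^n)-D$ has size $C$. Each field $U_j(x_j^n)$ also has size $C$. Indeed, (12) bounds its value and derivative, and Lemma C.2 allows us to apply Lemma 4.4(b) to the images of neighbors.

By (3) and (11), the next deviation therefore has size $C\kappa\tau\le\ell^{1/4}\tau$. Lemma C.4(a,b) gives tameness and the density bound for the next point. By that density bound and Markov's inequality, imposing (12) removes probability at most $C(\sqrt k\,\mathsf a^2/\lambda+\mathsf b^2/\lambda^2)$.

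There are $O(\ell^3)$ evaluation points, so (i) follows from (2). The same argument applies to $x^\ell(\tau_*)$ and shows that $\Psi$ is injective on the final set $S$.

On $S$, let $a$, $b$ and $\bar s$ be the maxima of $|U_j|$, $\|\nabla U_j\|_F$ and $|\mathcal S_{u_j}|$ over the evaluation points. Put $\Phi_j=\Phi_{\tau_j}(\xi)$ and $\bar\omega=\max_j\omega_{u_j}(\Phi_j)$, so that $\bar\omega\ge\omega\ge\sqrt\Lambda$. The density bounds give
$$\int_Sa^2dp\lessapprox\mathsf a^2,\qquad\int_Sb^2dp\lessapprox\mathsf b^2,\qquad\int_S\bar s\,dp\lessapprox\mathsf s,\qquad\int_S\bar\omega^2dp\le\mathsf o^2.\tag{13}$$

**Bounding the Displacement.** Put $\Delta^n(\tau)=x^n(\tau)-\Phi_\tau$. By Lemma C.5 and (11), the following identities hold up to negligible errors:
$$\Delta^{n+1}=\sum_j\beta_j\big[U_j(x_j^n)+V_j(x_j^n)-V_j(\Phi_j)\big],\tag{14}$$
$$\nabla\Delta^{n+1}=\sum_j\beta_j\Big[\big(\nabla U_j(x_j^n)+\nabla V_j(x_j^n)-\nabla V_j(\Phi_j)\big)\nabla x_j^n+\nabla V_j(\Phi_j)\nabla\Delta^n(\tau_j)\Big].\tag{15}$$
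Lemma C.2 turns (14) into $\sup_\tau|\Delta^{n+1}|\le\kappa ha+\frac12\sup_\tau|\Delta^n|+\zeta$. Since $|\Delta^0|\le1$, all $n\ge\ell/2$ satisfy
$$\sup_\tau|\Delta^n|\le\alpha:=2\kappa ha+\zeta.$$
By (12), $a\le\lambda/\sqrt k$, and hence $\alpha\le1/(\ell\sqrt k)$. Together with (13), this proves (ii).

**Bounding the Jacobian.** Put $\chi=\kappa h(\Lambda+b)\le2\kappa\ell^{-2}$ and $\gamma=\bar\omega\alpha+k\alpha^2$. Differentiating (3) and using Lemma C.5 gives
$$\|\nabla x^n-I\|_F+\|J-I\|_F+\|\nabla\Delta^n\|_F\lesssim\chi.\tag{16}$$
In particular, $\det\nabla\Psi>0$.

Lemma C.1(a) gives $\Lambda_{u_j}(\Phi_j)\lesssim\Lambda$, so $\|\nabla^2V_j(\Phi_j)\|_F\lesssim\Lambda\bar\omega$. For $n\ge\ell/2$, Lemma C.1(b) then gives
$$\|\nabla V_j(x_j^n)-\nabla V_j(\Phi_j)\|_F\lesssim\Lambda\gamma.$$
The last term in (15) contracts by a factor at most $1/2$. Iterating over the remaining rounds gives
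$$\|\nabla\Delta^n\|_F\lesssim\kappa hb+\gamma+\zeta\qquad(n=\ell-1,\ \ell).\tag{17}$$

**Bounding the Density Ratio.** Write $\Delta=\Delta^\ell(\tau_*)$, and evaluate $\Phi$ and $J$ at $\tau_*$. The exact flow satisfies $p^{\tau_*}(\Phi)\det J=p$. From $\nabla^2\log p^{\tau_*}\succeq-I$ and (10), we get
$$\mathcal R\ge\nabla\log p^{\tau_*}(\Phi)\cdot\Delta-\tfrac12|\Delta|^2+\operatorname{tr}(J^{-1}\nabla\Delta)-\|J^{-1}\nabla\Delta\|_F^2.$$
At a real tame point with $|v|\le1$,
$$|\nabla\log p^\tau(x)+m|=|(1+\tau)(V-D)-v|\lesssim\sqrt\Lambda\le\bar\omega.\tag{18}$$
Using (16)–(18) and $|\operatorname{tr}(AB)|\le\|A\|_F\|B\|_F$, we obtain
$$\mathcal R\ge\nabla\cdot\Delta-m\cdot\Delta-C(\chi\kappa hb+\gamma+\zeta).$$

Insert (14) and (15) with $n=\ell-1$, and write $x_j=x_j^{\ell-1}$. The quadrature errors remain negligible, since $|m|^2\le4(d+\ell)$. Replacing $\nabla x_j$ by $I$ and dropping the last term of (15) costs $O(\chi\kappa hb+\gamma+\zeta)$. What remains is
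$$\sum_j\beta_j\big(\nabla\cdot U_j-m\cdot U_j\big)(x_j)+\sum_j\beta_j\Big[\nabla\cdot V_j-m\cdot V_j\Big]_{\Phi_j}^{x_j}.$$
By (18), the first sum is $O(\kappa h\bar s+\bar\omega\alpha)$. The segments $[\Phi_j,x_j]$ are tame by (P), so Lemma C.1(c) bounds the second sum by $C\kappa h\Lambda\omega\alpha\lesssim\gamma$. Therefore
$$\mathcal R_-\lessapprox h\bar s+h\bar\omega a+kh^2a^2+h^2b(\Lambda+b)+\zeta\bar\omega.$$
Integrate over $S$, using (13), Cauchy–Schwarz and $h\sqrt k\le1$. The last term is negligible by the fixed-time bound in Lemma 4.5. This proves (iii). ∎

## Appendix D. Proof of Theorems 5.2 and 5.3

The candidate intervals $I$ form a binary forest with at most $\ell$ levels. Their number is small enough that sums of negligible terms remain negligible. Write $u_I$ for the left endpoint of $I$, and attach the subscript $I$ to the objects of Theorem 5.1. In particular, $\Phi_I$ is the exact flow over the step. The theorem applies to all intervals for almost every $u_0$. We ignore the cap until the cost is bounded.

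**The Exact Run.** Fix the seed. The *exact run* starts from $p_{u_0}$, moves by the exact flow, and replaces $\hat T$ by
$$T_u(x)=\Big(\frac1\ell\sum_i|\Sigma_u(x)g_i|^2\Big)^{1/2}.$$
Its trajectory is determined by its position at any one time. Let $\mathcal V_I\supset\mathcal A_I$ be the sets of positions at time $u_I$ for which it visits $I$ and accepts $I$, respectively. Membership in $\mathcal A_I$ depends only on the tests at $I$ and its ancestors.

**Domination by Killing.** For the analysis only, we kill the actual run as follows.

1. At the start, kill it with probability $(1-p_{u_0}(x)/\phi(x))_+$.
2. At a test, kill it if $\hat T$ and $T$ give different decisions.
3. At an accepted step from $x$, kill it if $x\notin S_I$ or $\Phi_I^{-1}(\Psi_I(x))\notin\mathcal A_I$.
4. Otherwise, let it survive that step with probability $\min(1,e^{\mathcal R_I(x)})$.

We claim that the surviving mass arriving at $I$ has density at most $p_{u_I}\mathbf 1_{\mathcal V_I}$. Rule 1 gives this at the start, and rule 2 preserves it through rejections. At an accepted step, $\Psi_I$ is injective on $S_I$. By rules 3 and 4 and a change of variables, the outgoing density is at most $p^{\tau_*}\mathbf 1_{\Phi_I(\mathcal A_I)}$. The different ways in which the exact run can arrive at an interval are mutually exclusive. So these bounds add up to the claim, by induction.

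The same argument shows that the surviving output is dominated by $q_\delta$. Hence
$$\mathrm{TV}(\hat q_{\rm seed},q_\delta)\le\mathbb P(\text{killed}\mid\text{seed}).\tag{19}$$
The claim also lets us bound each killing probability by an integral under $p_{u_I}$.

By convexity of KL and Pinsker's inequality, rule 1 costs at most $e^{u_0}M/2\le\epsilon/4$. Rule 4 is bounded by Theorem 5.1(iii). For rules 2 and 3, we fix $u_0$ and average over the probes $g_i$ and the threshold $\vartheta$.

**Wrong Acceptances.** The variable $|\Sigma g|^2/\|\Sigma\|_F^2$ is nonnegative, with mean one and second moment at most three. A Chernoff bound gives $\mathbb P(T\le\|\Sigma\|_F/2)\le e^{-3\ell/32}$. If $\Lambda>\lambda\ge2\sqrt k$, then $\|\Sigma\|_F/2>\vartheta\lambda/8$. So such a point passes the exact test with negligible probability.

If instead $\lambda\ge\ell k$, a point with $\Lambda>\lambda$ is atypical by (5). In both cases, the mean of $p_{u_I}(\mathcal A_I\setminus S_I)$ obeys the bound in Theorem 5.1(i).

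**Disagreement of the Tests.** Since $\vartheta$ is uniform, two statistics give different decisions with probability at most $8/\lambda$ times their difference. Moreover,
$$|\hat T-T|\le\sum_i\int_0^1\Big|\big[\nabla U(x+t\mu g_i)+\Sigma(x+t\mu g_i)-\Sigma(x)\big]g_i\Big|\,dt.$$
For a fixed vector $v$, Cauchy–Schwarz in each Gaussian component gives $\int|f(x+v)|\,dp_u\le e^{|v|^2/2}\|f\|_{L^2}$. Apply this to $\nabla U\,g_i$ and to $\nabla\Sigma$, and then average over $g_i$. Lemma 4.5 gives
$$\mathbb E|\hat T-T|\lesssim\ell\big(\mathsf b_I+\mu dk^{3/2}\big).$$
So rule 2 costs $\lessapprox h_I\mathsf b_I+\zeta$ at $I$.

**Crossing a Discontinuity.** For $x\in S_I$, put $x'=\Phi_I^{-1}(\Psi_I(x))$ and $\Delta=\Psi_I(x)-\Phi_I(x)$. Neither these quantities nor $S_I$ depend on the probes or the threshold.

Fix a tested interval $J\supseteq I$, and let $y,y'$ be the backward images of $x,x'$ at time $u_J$. The backward flow is 1-Lipschitz, so
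$$|y-y'|\le|\Delta|\le1/(\ell\sqrt k).$$
When $x\sim p_{u_I}$, we have $y\sim p_{u_J}$, so $y$ is typical outside a negligible event. Apply Lemma C.1(b) at the point $(0,y)$.

If $\Lambda(y)>2\lambda_J$, then $\Lambda(y')>\lambda_J$. Both points are then rejected, except with negligible probability. Otherwise, their decisions differ with probability at most
$$\frac8{\lambda_J}\mathbb E_g|T(y)-T(y')|\le\frac8{\lambda_J}\|\Sigma(y)-\Sigma(y')\|_F\lesssim\omega_{u_J}(y)|\Delta|+k|\Delta|^2.$$
Integrate using Theorem 5.1(ii), and sum over $J$. The event that $x\in S_I\cap\mathcal A_I$ and $x'\notin\mathcal A_I$ has probability
$$\lessapprox h_I\mathsf a_I\sum_{J\supseteq I}\mathsf o_J+h_I\sqrt k\,\mathsf a_I^2+\zeta.$$

**Summing the Errors.** Since $h_I\lambda_I\le1$, rules 2–4 together cost
$$\lessapprox\sum_Ih_I\Big[\mathsf s_I+\mathsf b_I+\mathsf b_I^2+\sqrt k\,\mathsf a_I^2+\mathsf a_I\sum_{J\supseteq I}\mathsf o_J\Big]+\zeta.\tag{20}$$
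At each level, the left endpoints lie on a lattice with a uniformly random shift, and the node offsets are fixed. Thus, for $f\ge0$,
$$\mathbb E_{u_0}\sum_Ih_I\sum_jf(u_{I,j})\lessapprox\int_{\mathcal U}f(u)\,du.\tag{21}$$
We also have $\sum_Ih_I\lessapprox1$ and $\sum_{I\subseteq J}h_I\lessapprox h_J$.

Put $\mathcal E_0=k^{1/4}\epsilon_{\rm score}+\epsilon_{\rm Jac}$. By (21), Cauchy–Schwarz and Lemmas 4.4(a) and 4.5, the mean of (20) is $\lessapprox\mathcal E_0+\mathcal E_0^2+\zeta$. A probability is at most one, so the square can be absorbed. We conclude that
$$\mathbb P(\text{killed})\le\epsilon/2+\mathcal E.\tag{22}$$

**Bounding the Cost.** The exact run visits $O(\ell^3\sqrt k)$ intervals of length $\eta_0$, and at most two more for each rejection. The values of $\lambda$ double from one level to the next, and $1/\eta=2\ell^2\lambda$. Averaging over $u_0$ therefore bounds the expected number of rejections by
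$$\sum_{\text{levels}}2\ell^2\lambda\int_{\mathcal U}\mathbb P(8T_u>\lambda)\,du\lesssim\ell^2\int_{\mathcal U}\mathbb E\Lambda_u\,du\lesssim\ell^3\sqrt k.$$
The last step uses Lemma 4.5.

Each visit costs $O(\ell^3)$ evaluations. By domination, $\mathbb E[\text{cost}\cdot\mathbf 1_{\rm survives}]\le N$ when $C_1$ is large. So the run both survives and exceeds the cap with probability at most $\epsilon/4$. With (19) and (22), this proves the TV bound of Theorem 5.2. The expected cost of the capped run is at most
$$N+\frac{4N}\epsilon\Big(\frac\epsilon2+\mathcal E\Big)=N\Big(3+\frac{4\mathcal E}\epsilon\Big).$$
This proves Theorem 5.2. ∎

**Uniform Steps.** In Theorem 5.3 we have $\lambda\ge\ell k$, so there are no tests and $\mathcal A_I=\mathbb R^d$. Only the initial error and parts (i) and (iii) of Theorem 5.1 contribute to (19). By (21) and Lemma 4.5, the mean TV error is at most
$$\frac\epsilon2+\ell^C\Big[\int_{\mathcal U}\|\mathcal S_u\|_{L^1}du+k^{1/4}\epsilon_{\rm score}+\sqrt k\,\epsilon_{\rm score}^2+\eta_0\,\epsilon_{\rm Jac}\big(\sqrt k+\epsilon_{\rm Jac}\big)\Big].$$
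Since $\|\nabla\log p_u\|_{L^2}^2\le d$, the integral is at most $\epsilon_{\rm div}+\sqrt{d\ell}\,\epsilon_{\rm score}$. The squared score term is absorbed as before, and $k^{1/4}\lessapprox\sqrt d$. This proves Theorem 5.3. ∎
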